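# Sharp Prior-Dependent Regret of Informed Posterior Sampling in Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much offline demonstrations can reduce online regret in an average-reward MDP with $S$ states, $A$ actions and span at most $\bar v$. Tang et al. showed that informed posterior sampling (inf-iPSRL) has Bayesian regret $3\bar v+\tilde O(\bar vSA\sqrt{\varepsilon T})$, where $\varepsilon$ is the probability that the first sampled policy differs from the optimal one. For the same algorithm and assumptions, we reduce the leading term to $\tilde O(\sqrt{\varepsilon\bar vSAT})$ and prove a matching lower bound. When the optimal policy mixes in $\tau$ steps, we replace $\varepsilon$ by a local mismatch probability, which discounts rarely visited states. As a consequence, one expert trajectory of length $N\ge\tau S$ yields regret $\tilde O(\tau S\sqrt{AT/N}+\tau^4S^2A)$ under every prior. We show that for large $T$ no algorithm improves on this by more than logarithmic factors.

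## 1 Introduction

An online reinforcement learning (RL) agent pays for what it learns with lost reward. If it can first watch an expert, part of this exploration becomes unnecessary. A Bayesian agent can use such demonstrations simply by conditioning its prior on them. The question is how much regret this saves, and whether another method could save more.

Tang et al. [1] studied this question for average-reward MDPs. They analyzed the *infinite-horizon informed Posterior Sampling based Reinforcement Learning* (inf-iPSRL) algorithm through the probability $\varepsilon$ that its first policy differs from the optimal policy. With their best episode schedule, the regret is at most $3\bar v+\tilde O(\bar vSA\sqrt{\varepsilon T})$. This leaves two issues. The dependence on $\bar v$, $S$ and $A$ is the square of what is attainable without demonstrations. Moreover, $\varepsilon$ counts a disagreement at any state, however rarely that state is visited. It can therefore stay of constant order until the demonstrations cover the whole state space.

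In this paper, we address both issues without modifying the algorithm. We first obtain the optimal leading term $\tilde O(\sqrt{\varepsilon\bar vSAT})$. We then show that, if optimal policies mix, the data need only determine the optimal actions on a set of states that the optimal policy seldom leaves. This identifies the worst-case value of a demonstration: for large $T$, a trajectory of length $N\ge\tau S$ divides the regret by $\sqrt{N/(\tau S)}$, up to logarithmic factors.

**Related Work.** Without offline data, the basic lower bound is due to Jaksch et al. [2], and optimistic algorithms attain $\tilde O(\sqrt{\bar vSAT})$ for large $T$ [3, 4, 5]. For posterior sampling [6], Ouyang et al. [7] proved $\tilde O(\bar vS\sqrt{AT})$. Recently, Goo and Hong [8] established the minimax leading term for posterior sampling in finite-horizon MDPs with arbitrary priors. We use two of their ideas: inserting the empirical kernel between the sampled and true kernels, and bounding the variance of the difference of the two value functions by the errors being estimated. None of these bounds reflects the quality of offline data.

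On the other hand, Liu and Li [9] studied how a good prior helps Thompson sampling, and Hao et al. [10] analyzed bandits with demonstrations. The mismatch probability was used for episodic MDPs in [11] and for average-reward MDPs in [1]. Our local version is motivated by the missing-mass analysis of imitation learning in [12]. The closest result with polynomial dependence on $N$ is that of Tiapkin et al. [13], whose sample complexity for episodic best policy identification is inversely proportional to the number of demonstrations. We treat cumulative regret without resets, and match the dependence on all parameters from below.

**Main contributions.** (i) We sharpen the main theorem of [1] for every episode schedule. With a tuned schedule, the leading term improves by a factor $\sqrt{\bar vSA}$ (Theorem 3.1 and Corollary 3.2). (ii) We introduce the local mismatch probability and prove a regret bound in terms of it (Theorem 3.5). (iii) We deduce a $\sqrt{T/N}$ regret bound that needs no uniform reachability and, for an exact expert, no action gap (Corollary 3.8). (iv) We prove lower bounds matching both leading terms (Theorems 4.1 and 4.2).

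## 2 Preliminaries

**Notations.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\tilde O$ also hides logarithmic factors. For a measure $\lambda$, the integral of $f$ is $\lambda f$. Positive and negative parts are $a_+$ and $a_-$. We set $\iota=\log(2SAT)$.

**Problem formulation.** We use the model of [1]. The state space $\mathcal S$ has $S\ge2$ elements, there are $A\ge2$ actions, and the reward $r(s,a)\in[0,1]$ is known. The transition kernel $\theta^\star$ is drawn from an arbitrary known prior on a set $\varTheta$. For a pair $x=(s,a)$, the next-state law under $\theta$ is $\theta_x$.

For a communicating kernel $\theta$, let $\rho_\theta$ be the optimal average reward. Let $v_\theta$ be the relative value function, that is, the vanishing-discount limit of the optimal discounted values, shifted to have minimum zero. Then
$$\rho_\theta+v_\theta(s)=\max_a\,[r(s,a)+\theta_{s,a}v_\theta].$$
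A fixed measurable planning oracle returns a deterministic policy $\pi_\theta$ attaining the maximum. We write $\pi^\star=\pi_{\theta^\star}$. The *optimal chain* of $\theta$ is the Markov chain $Q_\theta$ obtained by following $\pi_\theta$ in $\theta$.

**Assumption 2.1.** Every $\theta\in\varTheta$ is communicating and satisfies $\max_s v_\theta(s)\le\bar v$, where $\bar v\ge1$.

Before interacting, the agent sees an offline dataset $\mathcal D_0$, whose conditional law given $\theta^\star$ is known. Until Section 3.3, this law is arbitrary. The initial online state is independent of $(\theta^\star,\mathcal D_0)$, and each online transition is a fresh draw from $\theta^\star$. The Bayesian regret is
$$\mathfrak{BR}_T=\mathbb E\sum_{t=0}^{T-1}\big(\rho_{\theta^\star}-r(s_t,a_t)\big).$$

## 3 Regret of the informed posterior sampling algorithm

The inf-iPSRL algorithm [1] takes deterministic episode lengths $T_1,T_2,\dots$ as input. In episode $k$, it does the following.

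1. Draw $\tilde\theta^k$ from the posterior of $\theta^\star$ given $\mathcal D_0$ and the online history.
2. Follow $\tilde\pi^k=\pi_{\tilde\theta^k}$ for $T_k$ steps.

Let $K$ be the number of episodes started before time $T$, and let $L=\max_{k\le K}T_k$.

### 3.1 A sharper prior-dependent bound

Let $\varepsilon=\mathbb P(\tilde\pi^1\ne\pi^\star)$. Theorem 3.1 of [1] gives
$$\mathfrak{BR}_T\le3\bar v+\tilde O\Big(\varepsilon\bar vK+\bar vS\sqrt{\varepsilon AT}+\bar v\min\{\varepsilon T,SAL\}\Big).$$
Our first result improves the last two terms.

**Theorem 3.1.** *Under Assumption 2.1, for every episode schedule, inf-iPSRL satisfies*
$$\mathfrak{BR}_T\le\bar v+C\big(R_1+\min\{\varepsilon T,\ R_2+R_3\}\big),$$
*where $C$ is an absolute constant and*
$$R_1:=\varepsilon\bar vK,\qquad R_2:=\iota\sqrt{\varepsilon\bar vSAT},\qquad R_3:=\iota SAL+\iota^2\bar vS^2A.$$

The cost $SAL$ of acting on an outdated sample no longer carries a factor $\bar v$. This is what allows a deterministic schedule to reach the optimal rate.

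**Corollary 3.2.** *Let $\hat\varepsilon\in(0,1]$ with $\hat\varepsilon\ge\varepsilon$, and let $T_k=\lceil\bar v(1+\hat\varepsilon k/(SA))\rceil$. Then, for all $T$,*
$$\mathfrak{BR}_T\le\bar v+C\min\Big\{\varepsilon T,\ \iota\sqrt{\hat\varepsilon\bar vSAT}+\iota^2\bar vS^2A\Big\}.$$

*Remark 3.3.* Since $\min\{\varepsilon T,\bar vS^2A\}\le S\sqrt{\varepsilon\bar vAT}$, Theorem 3.1 implies the bound of [1] for every schedule, up to logarithmic factors. Corollary 3.2 improves their tuned term $\bar vSA\sqrt{\hat\varepsilon T}$ by a factor $\sqrt{\bar vA}$ at every horizon, and by $\sqrt{\bar vSA}$ once $\hat\varepsilon T\ge\bar vS^3A$.

### 3.2 A bound in terms of the local mismatch

We now weaken the notion of mismatch, under the following assumption. It places no condition on suboptimal policies.

**Assumption 3.4.** There is an integer $\tau\ge1$ such that $\mathrm{TV}\big(Q_\theta^\tau(s,\cdot),Q_\theta^\tau(y,\cdot)\big)\le1/2$ for all $\theta\in\varTheta$ and $s,y\in\mathcal S$.

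Each optimal chain then has a unique stationary law, and is within total variation $2^{-m}$ of it after $m\tau$ steps. Iterating the Bellman equation $\tau$ times gives $\mathrm{span}(v_\theta)\le\tau+\mathrm{span}(v_\theta)/2$. So we may take $\bar v=2\tau$.

Given $(\theta^\star,\mathcal D_0)$, let $y_0,y_1,\dots$ be a fresh stationary run of $Q_{\theta^\star}$. For a set $\mathcal U\subseteq\mathcal S$ computed from $\mathcal D_0$, define
$$\varepsilon_{\mathcal U}:=\mathbb P\big(\tilde\pi^1|_{\mathcal U}\ne\pi^\star|_{\mathcal U}\big)+\mathbb P\big(y_t\notin\mathcal U\text{ for some }0\le t<\tau\big).$$
The *local mismatch probability* is $\varepsilon_{\rm loc}:=\inf_{\mathcal U}\varepsilon_{\mathcal U}$. Taking $\mathcal U=\mathcal S$ shows that $\varepsilon_{\rm loc}\le\varepsilon$. The set $\mathcal U$ appears only in the analysis.

**Theorem 3.5.** *Suppose Assumptions 2.1 and 3.4 hold. Let $T\ge2$ and $W=\tau\lceil\log_2T\rceil$. Let all episodes have length $L=JW$ for an integer $J\ge2$. Then inf-iPSRL satisfies*
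$$\mathfrak{BR}_T\lesssim\iota^2\,\frac{\varepsilon_{\rm loc}\tau T}{L}+\iota^{5/2}\sqrt{\varepsilon_{\rm loc}\tau SAT}+\iota SAL+\iota^6\tau^4S^2A.$$

The proof of Theorem 3.1, like that of [1], discards the episodes in which $\tilde\pi^k=\pi^\star$. Here there may be very few such episodes. We instead compare the actual trajectory with the one obtained by exchanging the true and sampled models. On windows of length $W$, their laws nearly coincide, and the first-order estimation errors cancel on the common part.

Balancing the first and third terms gives the following.

**Corollary 3.6.** *In Theorem 3.5, let $\hat\varepsilon\ge\varepsilon_{\rm loc}$ and $J=\max\{2,\lceil\sqrt{\hat\varepsilon T/(\tau SA)}\rceil\}$. Then*
$$\mathfrak{BR}_T\le\tilde O\big(\sqrt{\hat\varepsilon\tau SAT}+\tau^4S^2A\big).$$

### 3.3 Bounding the local mismatch from demonstrations

Let $\mathcal D_0$ now be a single trajectory of $N\ge2$ steps in $\theta^\star$, started from a fixed state. It is generated by a stationary expert that plays $\pi^\star(s)$ with probability at least $1-\zeta$ in every state $s$. Set $\ell=\tau(\lceil\log_2N\rceil+1)$.

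**Lemma 3.7.** *Under Assumption 3.4, if $\zeta\le1/(2\ell)$, then $\varepsilon_{\rm loc}\lesssim\tau S\log^2(SN)/N$.*

We use this bound, capped at one, as $\hat\varepsilon$ in Corollary 3.6.

**Corollary 3.8.** *Under Assumptions 2.1 and 3.4, if $\zeta\le1/(2\ell)$, then inf-iPSRL with this schedule satisfies*
$$\mathfrak{BR}_T\le\tilde O\left(\tau S\sqrt{\frac{AT}{\max\{N,\tau S\}}}+\tau^4S^2A\right).$$

In particular, the regret is polylogarithmic in $T$ when $N$ is proportional to $T$.

*Remark 3.9.* The corollary covers an exact expert ($\zeta=0$) with no assumption on action gaps. It also covers the softmax expert of [1] with deliberateness $\beta$ and action gap $\Delta$ whenever $\beta\ge\log(2A\ell)/\Delta$, because one can take $\zeta=Ae^{-\beta\Delta}$. For comparison, [1] assumes uniform reachability in place of mixing and obtains $\varepsilon\lesssim SNe^{-cN}$. The constant $c$ in that proof is exponentially small in $S$. Lemma 3.7 becomes informative at $N=\tilde O(\tau S)$.

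## 4 Lower bounds

Both bounds below hold for every learning algorithm, including those that know the prior and $T$.

**Theorem 4.1.** *Let $S\ge4$, $A\ge3$, $\bar v\ge\log_2S$, $\hat\varepsilon\in(0,1]$ and $T\ge1$. There is a problem with at most $S$ states and $A$ actions that satisfies Assumption 2.1 and $\varepsilon\le\hat\varepsilon$, on which every algorithm has*
$$\mathfrak{BR}_T\gtrsim\min\big\{\hat\varepsilon T,\ \sqrt{\hat\varepsilon\bar vSAT}\big\}.$$

Thus Corollary 3.2 is optimal, up to logarithmic factors and the additive $\bar v$, when $\hat\varepsilon T\le\bar vSA$ or $\hat\varepsilon T\ge\bar vS^3A$.

**Theorem 4.2.** *Let $S\ge3$ and $A,\tau,N\ge2$. Put $N_+=\max\{N,\tau S\}$ and let $T\ge8AN_+$. There is a prior satisfying Assumptions 2.1 and 3.4 on which every algorithm, given an $N$-step trajectory of the exact expert, has*
$$\mathfrak{BR}_T\gtrsim\tau S\sqrt{AT/N_+}.$$

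Together with Corollary 3.8, this shows that the minimax Bayesian regret is $\tilde\Theta(\tau S\sqrt{AT/N_+})$ for $T\ge\tau^6S^2AN_+$.

*Remark 4.3.* In the construction for Theorem 4.2, a given decision state is absent from $\mathcal D_0$ with probability at least $1/2$. Its optimal action then remains uniformly distributed. Hence $\varepsilon\ge1/4$ for every $N$, while $\varepsilon_{\rm loc}=\tilde O(\tau S/N)$. Corollary 3.8 therefore cannot be derived by bounding $\varepsilon$.

## 5 Conclusions

We have determined the leading term of the worst-case Bayesian regret with offline data, both as a function of the mismatch probability and as a function of the length of the demonstration. In both cases it is attained by inf-iPSRL with a deterministic schedule. The demonstration need not identify the optimal policy. It suffices that it covers the states where that policy spends most of its time.

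**Limitations and future work.** For $\bar vSA<\hat\varepsilon T<\bar vS^3A$, Corollary 3.2 and Theorem 4.1 can differ by a factor of up to $\tilde O(\sqrt S)$. We have not optimized the term $\tau^4S^2A$. The schedules use upper bounds on the mismatch and on $\bar v$ or $\tau$, and the schedule of Theorem 3.5 also uses $T$. Our analysis requires exact posterior samples and does not cover the approximate iRLSVI algorithm of [1].

## A Notation and auxiliary lemmas

**Hellinger distance.** For finite measures $\lambda,\psi$ on a finite set, let $h=h(\lambda,\psi)=\|\sqrt\lambda-\sqrt\psi\|_2$ and $\|f\|_\psi=(\psi f^2)^{1/2}$. The metric $h$ does not increase under marginalization, and $h^2\le\|\lambda-\psi\|_1$. We use three standard inequalities (compare [14]):
$$\|f\|_\lambda\le\|f\|_\psi+h\|f\|_\infty,\tag{1}$$
$$\lambda f\le2\psi f+2h^2\|f\|_\infty\quad\text{for }f\ge0,\tag{2}$$
$$|\lambda f-\psi f|\le2h\|f\|_\psi+h^2\|f\|_\infty.\tag{3}$$
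The first is the triangle inequality, and the second follows by applying it to $\sqrt f$. The third follows from $\lambda-\psi=2\sqrt\psi(\sqrt\lambda-\sqrt\psi)+(\sqrt\lambda-\sqrt\psi)^2$.

**Exchanging the two models.** Let $\mathcal F_k$ be generated by $\mathcal D_0$, the earlier samples, and the online trajectory through the first state of episode $k$. Write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $(\mathcal F_k,\theta^\star,\tilde\theta^k)$. If $X$ is a function of this triple, $X'$ denotes the same function with the two models exchanged. The models are i.i.d. given $\mathcal F_k$, so $\mathbb EX'=\mathbb EX$.

The next lemma is [1, Lemma B.1], applied to restricted policies.

**Lemma A.1.** *If $\mathcal U$ is computed from $\mathcal D_0$, then $\mathbb P(\tilde\pi^k|_{\mathcal U}\ne\pi^\star|_{\mathcal U})$ is nonincreasing in $k$.*

*Proof.* The probability equals $1-\sum_\pi\mathbb E[\mathbb P(\pi^\star|_{\mathcal U}=\pi\mid\mathcal F_k)^2]$, where $\pi$ ranges over partial policies. The second moment of a martingale is nondecreasing. ∎

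**Bellman identities.** Write $(P,\rho,v)$ for the kernel, average reward and relative value of $\theta^\star$. Write $(\tilde P,\tilde\rho,\tilde v)$ for those of $\tilde\theta^k$, suppressing $k$. Let $\mathbb V_x(f)$ be the variance of $f$ under $P_x$, and let $x_t=(s_t,a_t)$. For $x=(s,a)$, define
$$u=\tilde v-v,\qquad\delta=\tilde\rho-\rho,\qquad e(x)=(\tilde P_x-P_x)\tilde v,\qquad g(x)=\rho+v(s)-r(x)-P_xv.$$
Then $0\le g\le2\bar v$, $g(s,\pi^\star(s))=0$ and $|e|\le\bar v$. Also $\delta'=-\delta$ and $(e+e')(x)=(\tilde P_x-P_x)u$. Telescoping gives
$$\mathfrak{BR}_T=G+\mathbb E[v(s_T)-v(s_0)]\le G+\bar v,\qquad G:=\mathbb E\sum_{t<T}g(x_t).\tag{4}$$
Likewise, from any stopping time, the conditional expected sum of $g$ over at most $n$ further steps is at most $n+\bar v$.

For $x=(s,\tilde\pi^k(s))$, the Bellman equation of the sampled model gives
$$g(x)+\delta\;=\;e(x)+P_xu-u(s)\;=\;\tilde\rho-r(x)+v(s)-P_xv.\tag{5}$$

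We also use the usual variance bound behind Bernstein-type analyses [8, 15]. For $f:\mathcal S\to[0,B]$, factoring $f(s)^2-(P_xf)^2$ gives
$$\mathbb V_x(f)\le P_xf^2-f(s)^2+2B\,(f(s)-P_xf)_+.\tag{6}$$
For $f=\bar v-v$ we have $f(s)-P_xf=\rho-r(x)-g(x)\le1$. Hence, conditionally on $\theta^\star$ and any past, over the next $n$ steps,
$$\mathbb E\sum_t\mathbb V_{x_t}(v)\le\bar v^2+2\bar vn.\tag{7}$$

**Stopping an episode in the analysis.** We truncate the last episode at time $T$, and index the steps of episode $k$ by $t=0,\dots,T_k-1$. Let $n_k(x)$ be the number of online visits to $x$ before the episode, and let $\hat P_x$ be the empirical next-state law from those visits.

Call a kernel $\theta$ *plausible* if, whenever $n=n_k(x)\ge1$ and $f$ is either $v_\theta$ or the indicator of a state,
$$|(\hat P_x-\theta_x)f|\le2\sqrt{\iota\,\mathrm{Var}_{\theta_x}(f)/n}+2\iota\|f\|_\infty/n.\tag{8}$$
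If $P$ or $\tilde P$ is not plausible, set $\sigma=0$. Otherwise, let $\sigma$ be the first $t$ at which $x_t$ occurs more than $n_k(x_t)$ times among $x_0,\dots,x_t$, with $\sigma=T_k$ if there is no such $t$. Under $\mathbb P_k$, this is a stopping time of the state sequence. Note that $t<\sigma$ implies $n_k(x_t)\ge1$. Put $\kappa_k=\mathbb P_k(\sigma<T_k)$.

**Lemma A.2.** *We have $\mathbb E\sum_k\kappa_k\lesssim SA\iota$. On every trajectory, $\sum_k\sum_{t<\sigma}1/n_k(x_t)\lesssim SA\iota$.*

*Proof.* Given $\theta^\star$, the successive transitions from each pair can be read from an i.i.d. sequence. Bernstein's inequality and a union bound over $x$, $f$ and $n\le T$ show that $P$ is implausible with probability at most $2SA(S+1)Te^{-2\iota}\le1/T$. By exchange, the same holds for $\tilde P$. These events contribute at most $2$ to $\mathbb E\sum_k\kappa_k$.

In every other episode with $\sigma<T_k$, the quantity $n_k(x)+1$ at least doubles for some $x$. This happens at most $SA\log_2(T+1)$ times.

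Finally, if the $i$-th online visit to $x$ occurs before $\sigma$ in episode $k$, then $i\le2n_k(x)$. Summing $2/i$ over $i$ and $x$ gives the second claim. ∎

The next lemma uses the decomposition of Goo and Hong [8].

**Lemma A.3.** *Suppose both models are plausible and $n=n_k(x)\ge1$. Define*
$$h_x=h(P_x,\tilde P_x),\qquad b_1(x)=\sqrt{\frac{\iota\mathbb V_x(v)}n},\qquad b_2(x)=\sqrt{\frac{S\iota\mathbb V_x(u)}n}+\frac{\bar vS\iota}n.$$
*Then $h_x^2\lesssim S\iota/n$, $\ |(e+e')(x)|\lesssim b_2(x)$, and $|e(x)|\lesssim b_1(x)+b_2(x)$.*

*Proof.* If $|\hat p-p|\le2\sqrt{pz}+2z$, then $|\sqrt{\hat p}-\sqrt p|\le4\sqrt z$. This is immediate when $\sqrt{\hat p}+\sqrt p\le\sqrt z$, and otherwise follows by dividing by $\sqrt{\hat p}+\sqrt p$. So (8) for indicators shows that the pairwise squared Hellinger distances among $P_x,\hat P_x,\tilde P_x$ are $\lesssim S\iota/n$.

Applying (3) to $u-P_xu$ bounds both $|(\tilde P_x-P_x)u|$ and $|(\hat P_x-P_x)u|$ by a constant times $b_2(x)$. Now write
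$$e(x)=(\tilde P_x-\hat P_x)\tilde v+(\hat P_x-P_x)v+(\hat P_x-P_x)u.$$
Apply (8) to the first two terms. Inequality (1) for $\tilde v-P_x\tilde v$ gives
$$\sqrt{\mathrm{Var}_{\tilde P_x}(\tilde v)}\le\sqrt{\mathbb V_x(v)}+\sqrt{\mathbb V_x(u)}+\bar vh_x,$$
which completes the proof. ∎

## B Proof of Theorem 3.1 and Corollary 3.2

Let $I_k=\mathbf 1\{\tilde\pi^k\ne\pi^\star\}$. Then $I_k'=I_k$, and $\mathbb EI_k\le\varepsilon$ by Lemma A.1. When $I_k=0$, the gap $g$ vanishes throughout the episode. Therefore
$$G\le\sum_k\varepsilon(T_k+\bar v)=\varepsilon T+\varepsilon\bar vK.\tag{9}$$

Next, sum (5) over episode $k$, using the middle expression for $t<\sigma$ and the last one for $t\ge\sigma$. The terms in $u$ and $v$ telescope, and $\tilde\rho-r\le1$. Thus
$$\mathbb E_k\sum_{t<T_k}g(x_t)+T_k\delta\;\le\;Y_k:=\mathbb E_k\sum_{t<\sigma}|e(x_t)|+3\bar v+L\kappa_k.\tag{10}$$
Let $Y=\mathbb E\sum_kI_kY_k$, which is finite. By exchange, $\mathbb E[I_k\delta]=0$ and $\mathbb E[I_k\delta_-]=\mathbb E[I_k\delta_+]$. Since $g\ge0$, (10) also gives $T_k\delta_+\le Y_k$. Hence
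$$G\le Y,\qquad\mathbb E\sum_kI_kT_k\delta_-\le Y.\tag{11}$$

We now bound the two variance sums. By (7),
$$\mathbb E\sum_kI_k\sum_{t<\sigma}\mathbb V_{x_t}(v)\le\varepsilon(\bar v^2K+2\bar vT).$$
By (5), $u(s_t)-P_{x_t}u\le|e(x_t)|+\delta_-$. Applying (6) to $u+\bar v\in[0,2\bar v]$, and then (11), gives
$$\mathbb E\sum_kI_k\sum_{t<\sigma}\mathbb V_{x_t}(u)\le\mathbb E\sum_kI_k\Big(4\bar v^2+4\bar v\sum_{t<\sigma}|e(x_t)|+4\bar vT_k\delta_-\Big)\lesssim\bar vY.$$

Insert Lemma A.3 into the definition of $Y$. The Cauchy–Schwarz inequality and Lemma A.2 yield
$$Y\lesssim\varepsilon\bar vK+\iota SAL+\iota\sqrt{\varepsilon SA(\bar vT+\bar v^2K)}+\iota\sqrt{\bar vS^2A\,Y}+\iota^2\bar vS^2A.$$
We have $\iota\sqrt{\varepsilon SA\bar v^2K}\le\varepsilon\bar vK+\iota^2\bar vSA$. Solving the quadratic inequality in $\sqrt Y$ gives $Y\lesssim R_1+R_2+R_3$. Together with (4), (9) and (11), this proves the theorem. ∎

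For the corollary, we may assume $T>\bar v$, since the regret is at most $T$. From $\sum_{k<K}T_k<T$ we get
$$K-1\le\min\Big\{T/\bar v,\ \sqrt{2SAT/(\hat\varepsilon\bar v)}\Big\}.$$
Both entries of the minimum are at least one, so $R_1\lesssim\min\{\varepsilon T,\sqrt{\hat\varepsilon\bar vSAT}\}$. Also $SAL\le3\bar vSA+\sqrt{2\hat\varepsilon\bar vSAT}$. Substituting these bounds into Theorem 3.1 proves the corollary. ∎

## C Proof of Theorem 3.5

Fix a set $\mathcal U$ computed from $\mathcal D_0$. Take $\bar v=2\tau\le2W$, and put $m=\lceil\log_2T\rceil$, so that $W=m\tau$.

The claim is trivial if $L>T$. Otherwise, we let the last episode run to completion. This can only increase $G$. The horizon becomes $KL\le2T$, so Appendix A applies with different absolute constants.

Divide each episode into windows $j=0,\dots,J-1$, where window $j$ consists of the steps $jW\le t<(j+1)W$. Its *path* lists its $W$ state-action pairs and its final state $s_{(j+1)W}$. Suppressing $k$, define:

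- $\lambda_j$, the law of this path under $\mathbb P_k$;
- $\lambda_j^\circ(\cdot)=\mathbb P_k(\text{path}\in\cdot\,,\ \sigma\ge(j+1)W)$;
- $\psi$ and $\tilde\psi=\psi'$, the path laws of the stationary optimal chains of $P$ and $\tilde P$;
- $G_j$, the $\mathbb E_k$-expected sum of $g$ over window $j$.

The symbol $\sum_{k,j}$ ranges over all episodes and over $1\le j\le J-1$. Window $0$ is treated separately. For $j\ge1$, set
$$\eta_j^2=W\,\mathbb E_k\sum_{t=(j-1)W}^{(j+1)W-1}\mathbf 1\{t<\sigma\}\,h_{x_t}^2+\kappa_k+\frac1T.$$
Let $Z=WS^2A\iota^2$ and $\Xi=Z+JSA\iota$. Lemmas A.2 and A.3 give
$$\mathbb E\sum_{k,j}\eta_j^2\lesssim\Xi,\qquad\mathbb E\sum_k(\eta_1^2+\eta_{J-1}^2)\lesssim Z.\tag{12}$$

**Step 1: each window is close to the sampled stationary law.** We claim that for $j\ge1$,
$$h(\lambda_j,\tilde\psi)+h(\lambda_j^\circ,\tilde\psi)\lesssim\eta_j.\tag{13}$$

Let $t_-=(j-1)W$ and $t_+=(j+1)W$. For $t_-\le i\le t_+$, let $\mathbb Q_i$ be the law of $(s_0,\dots,s_{t_+})$ under the policy $\tilde\pi^k$, when steps $t<i$ use $P$ and later steps use $\tilde P$. Thus $\mathbb Q_{t_+}$ is the actual law. Define $\sigma$ on these trajectories by the same rule as before, and stop them at $\min\{\sigma,t_+\}$.

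The stopped laws of $\mathbb Q_i$ and $\mathbb Q_{i+1}$ differ only in the kernel used at step $i$, and only when $i<\sigma$. Their squared Hellinger distance is therefore $\mathbb E_k[\mathbf 1\{i<\sigma\}h_{x_i}^2]$. By the triangle and Cauchy–Schwarz inequalities, the stopped laws of $\mathbb Q_{t_-}$ and $\mathbb Q_{t_+}$ are within distance $\sqrt2\,\eta_j$.

The event $\{\sigma<t_+\}$ is determined by the stopped trajectory. It has probability at most $\kappa_k$ under $\mathbb Q_{t_+}$, and hence probability $\lesssim\eta_j^2$ under $\mathbb Q_{t_-}$, by (2). Off this event, the stopped and full trajectories coincide. On it, we use $(\sqrt a-\sqrt b)^2\le a+b$. It follows that $h(\mathbb Q_{t_-},\mathbb Q_{t_+})\lesssim\eta_j$.

Under $\mathbb Q_{t_-}$, the optimal chain of $\tilde P$ runs for $W$ steps before window $j$ begins. So the law of that window is within total variation $1/T$ of $\tilde\psi$. Finally, $h(\lambda_j,\lambda_j^\circ)^2\le\kappa_k$. This proves (13).

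**Step 2: exchanging the models changes the window law little.** Call a window *clean* if $s_t\in\mathcal U$ and $a_t=\pi^\star(s_t)$ at all of its steps. Let $p_{k,j}$ be the $\mathbb P_k$-probability that window $j$ is not clean.

Let $\mathcal E$ be the set of paths with a step outside $\mathcal U$. By stationarity, a union bound and Lemma A.1,
$$\mathbb P(\tilde\pi^k|_{\mathcal U}\ne\pi^\star|_{\mathcal U})+\mathbb E\psi(\mathcal E)\le m\varepsilon_{\mathcal U}.$$
By exchange, $\mathbb E\tilde\psi(\mathcal E)=\mathbb E\psi(\mathcal E)$. If the two policies agree on $\mathcal U$, an unclean window has its path in $\mathcal E$. Hence (2) and (13) give
$$\mathbb Ep_{k,j}\lesssim m\varepsilon_{\mathcal U}+\mathbb E\eta_j^2\qquad(j\ge1).\tag{14}$$

Now consider window $0$ of an episode $k\ge2$. Suppose that it is unclean, that the preceding window is clean, and that $\tilde\pi^k$ agrees with $\pi^\star$ on $\mathcal U$. Then the agent follows $\pi^\star$ from the start of the preceding window until it leaves $\mathcal U$, which happens between $W$ and $2W-1$ steps later. Couple the agent with the optimal chain of $P$ from that starting state, for as long as their actions agree. This shows that the event has probability at most $\mathbb E\psi(\mathcal E)+1/T$. Therefore
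$$\mathbb Ep_{k,0}\le\mathbb Ep_{k-1,J-1}+m\varepsilon_{\mathcal U}+1/T.$$
Using $p_{1,0}\le1$, (12) and (14), we obtain $\mathbb E\sum_kp_{k,0}\lesssim m\varepsilon_{\mathcal U}K+Z$.

The gap $g$ is zero until the first step that makes a window unclean. From then on, its expected sum within the window is at most $W+\bar v$. Hence
$$\mathbb E\sum_kG_0\lesssim Wm\varepsilon_{\mathcal U}K+WZ.\tag{15}$$

For $j\ge1$, the same coupling, started at time $(j-1)W$, gives $\mathrm{TV}(\lambda_j,\psi)\le p_{k,j-1}+p_{k,j}+1/T$. The exchanged form of (13) gives $h(\lambda_j^{\circ\prime},\psi)\lesssim\eta_j'$. The triangle inequality through $\lambda_j$ and $\psi$ now yields
$$\mathbb E\sum_{k,j}h(\lambda_j^\circ,\lambda_j^{\circ\prime})^2\lesssim m\varepsilon_{\mathcal U}KJ+\Xi\lesssim\frac{\varepsilon_{\mathcal U}T}{\tau}+\Xi.\tag{16}$$

**Step 3: the value difference is nearly constant.** Let $\tilde Q$ be the optimal chain of $\tilde P$, with stationary law $\tilde d$. Put $u_0=u-\tilde du$, so that $\|u_0\|_\infty\le4W$. Let $f(s)=(g+e')(s,\tilde\pi^k(s))$.

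By (5), $\tilde Qu_0-u_0=f+\delta$. In particular $\delta=-\tilde df$, so $\|f+\delta\|_{\tilde d}\le\|f\|_{\tilde d}$. Iterating the identity gives
$$u_0=\tilde Q^Wu_0-\sum_{i<W}\tilde Q^i(f+\delta).$$
The operator $\tilde Q$ does not increase $\|\cdot\|_{\tilde d}$, and $\|\tilde Q^Wu_0\|_\infty\le4W/T$ by mixing. Thus $\|u_0\|_{\tilde d}\le4W/T+W\|f\|_{\tilde d}$.

By (3), $|e'(x)|\lesssim Wh_x$. Hence $f(s)^2\lesssim Wg(x)+W^2h_x^2\lesssim W^2$ for $x=(s,\tilde\pi^k(s))$. Apply (2) and (13) to the sum of $f^2$ over the steps of a path, comparing $\tilde\psi$ with $\lambda_j^\circ$. This gives $W\|f\|_{\tilde d}^2\lesssim WG_j+W^3\eta_j^2$. So for every $j\ge1$,
$$\|u_0\|_{\tilde d}^2\lesssim W^2G_j+W^4\eta_j^2.\tag{17}$$

We draw two consequences. First, $\mathbb V_x(u)\le P_xu_0^2$, and every state of a path has law $\tilde d$ under $\tilde\psi$. By (2) and (13), the $\mathbb E_k$-expected sum of $\mathbb V_{x_t}(u)$ over window $j$ is therefore $\lesssim W\|u_0\|_{\tilde d}^2+W^3\eta_j^2$. With (17), this gives
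$$\mathbb E\sum_k\sum_{t=W}^{L-1}\mathbb V_{x_t}(u)\lesssim W^3G+W^5\Xi.\tag{18}$$

Second, let $s_t$ be any state of the path of window $j\ge1$. Since $\tilde du_0=0$, inequalities (3), (13) and (17) give $|\mathbb E_ku_0(s_t)|\lesssim W\eta_j\sqrt{G_j}+W^2\eta_j^2$. Use this for $s_W$ in window $1$ and for $s_L$ in window $J-1$. By Cauchy–Schwarz and (12),
$$\mathbb E\sum_k\big|\mathbb E_k[u(s_L)-u(s_W)]\big|\lesssim W\sqrt{ZG}+W^2Z.\tag{19}$$

**Step 4: the first-order errors cancel.** Let $F$, $B_1$ and $B_2$ be the sums of $e$, $b_1$ and $b_2$ over the steps of a path. We have the identity
$$\lambda_j^\circ F+\lambda_j^{\circ\prime}F'=\min(\lambda_j^\circ,\lambda_j^{\circ\prime})(F+F')+(\lambda_j^\circ-\lambda_j^{\circ\prime})_+F+(\lambda_j^{\circ\prime}-\lambda_j^\circ)_+F'.$$
By exchange, the two terms on the left have equal expectations, and so do the last two on the right.

On the support of $\lambda_j^\circ$, Lemma A.3 gives $|F+F'|\lesssim B_2$ and $|F|\lesssim B_1+B_2$. Using $(a-b)_+\le2\sqrt a\,|\sqrt a-\sqrt b|$ and Cauchy–Schwarz, we obtain
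$$\mathbb E\,\lambda_j^\circ F\lesssim\mathbb E\,\lambda_j^\circ B_2+\mathbb E\Big[h(\lambda_j^\circ,\lambda_j^{\circ\prime})\sqrt{\lambda_j^\circ B_1^2}\Big].\tag{20}$$

For the first term, Lemma A.2 and (18) give
$$\mathbb E\sum_{k,j}\lambda_j^\circ B_2\lesssim\sqrt{S^2A\iota^2(W^3G+W^5\Xi)}+Z\lesssim W\sqrt{ZG}+W^3Z+W\Xi.\tag{21}$$

For the second term, let $X$ be the sum of $\mathbb V_{x_t}(v)$ over window $j$. By (7), the conditional expectation of the part of this sum from any step onward is at most $M=8W^2$. We apply Khas'minskii's moment argument. For each integer $p\ge1$,
$$X^p\le p!\sum_{t_1\le\dots\le t_p}\ \prod_{i=1}^p\mathbb V_{x_{t_i}}(v).$$
Conditioning successively gives $\mathbb E_kX^p\le p!M^p$. Hence $\mathbb E_k\exp(X/(2M))\le2$, and so $\mathbb E_k(X-2M\log T)_+\le4M/T$.

Let $D$ be the sum of $1/n_k(x_t)$ over the path. On the support of $\lambda_j^\circ$, we have $D\le W$ and $B_1^2\le\iota XD$. Therefore
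$$\lambda_j^\circ B_1^2\le\iota\big(2M\log T\cdot\lambda_j^\circ D+4MW/T\big).$$
There are at most $2T/W$ windows, so Lemma A.2 gives $\mathbb E\sum_{k,j}\lambda_j^\circ B_1^2\lesssim W^2SA\iota^3$. Combining this with (16), (20) and (21), and using $W\lesssim\tau\iota$, we get
$$\mathbb E\sum_{k,j}\lambda_j^\circ F\lesssim\iota^{5/2}\sqrt{\varepsilon_{\mathcal U}\tau SAT}+W\sqrt{ZG}+W^3Z+W\Xi+WSA\iota^3.\tag{22}$$

**Step 5: conclusion.** Sum (5) over $W\le t<L$, using the middle expression before $\sigma$ and the last one afterward. We obtain
$$\sum_{j\ge1}G_j+(L-W)\delta\le\sum_{j\ge1}\lambda_j^\circ F+\mathbb E_k[u(s_L)-u(s_W)]+(L+3\bar v+\bar vW)\kappa_k.$$
The last term collects three costs, each incurred only when $\sigma<L$. The steps from $\max\{\sigma,W\}$ onward cost at most $L+\bar v$. Replacing $u(s_{\max\{\sigma,W\}})$ by $u(s_L)$ costs at most $2\bar v$. The errors $e(x_t)$ in the window containing $\sigma$ cost at most $\bar vW$.

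Take expectations, use $\mathbb E\delta=0$, and sum over $k$. By (15), (19), (22) and Lemma A.2,
$$G\lesssim Wm\varepsilon_{\mathcal U}K+\iota^{5/2}\sqrt{\varepsilon_{\mathcal U}\tau SAT}+\iota SAL+W^3Z+WSA\iota^3+W\sqrt{ZG}.$$
Solving for $G$ replaces the last term by $W^2Z$. We have $K\le2T/L$ and $W^3Z\lesssim\iota^6\tau^4S^2A$. The theorem follows from (4) after taking the infimum over $\mathcal U$. ∎

## D Proof of Lemma 3.7

We may assume $N\ge\ell$, since $\varepsilon_{\rm loc}\le1$. Let $n_0=\lceil8\log(SN)\rceil$, and let $\mathcal U$ be the set of states at which the expert acts at least $n_0$ times.

For $s\in\mathcal U$, let $\hat\pi(s)$ be the most frequent of the first $n_0$ actions taken at $s$, with ties broken in a fixed order. Since $\zeta\le1/4$, Hoeffding's inequality gives
$$\mathbb P(\hat\pi\ne\pi^\star|_{\mathcal U})\le Se^{-n_0/8}\le1/N.$$
Given $\mathcal D_0$, the policy $\tilde\pi^1$ has the same law as $\pi^\star$, so it obeys the same bound. As in [1, Lemma 3.5], we conclude that $\mathbb P(\tilde\pi^1|_{\mathcal U}\ne\pi^\star|_{\mathcal U})\le2/N$.

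For a set $\mathcal V$, let $\chi(\mathcal V)$ be the probability, given $\theta^\star$, that $\tau$ consecutive states of the stationary optimal chain are not all in $\mathcal V$. Cut the demonstration into $n=\lfloor N/\ell\rfloor$ blocks of length $\ell$. Let $\mathcal U_i\subseteq\mathcal U$ be the set of states visited at least $n_0$ times before block $i$.

Condition on $\theta^\star$ and on the demonstration through the first state of block $i$. Each state sequence in the block has at least $(1-\zeta)^\ell\ge1/2$ times its probability under the optimal chain. Under that chain, the last $\tau$ states of the block are within total variation $1/N$ of stationarity. So the block visits a state outside $\mathcal U_i$ with conditional probability at least $(\chi(\mathcal U_i)-1/N)/2$.

Each state can account for at most $n_0$ such blocks, and $\chi(\mathcal U_i)\ge\chi(\mathcal U)$. Taking expectations gives $n(\mathbb E\chi(\mathcal U)-1/N)/2\le Sn_0$. Since $n\ge N/(2\ell)$,
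$$\varepsilon_{\rm loc}\le\frac{3+4Sn_0\ell}{N}.\qquad∎$$

## E Proof of Theorem 4.1

The construction adapts the two-state example of [2], with a prior that favors one model. The change of measure follows [16].

Let $n=\lfloor S/2\rfloor$ and $p=2/\bar v\le1$. The states are $(i,z)\in\mathbb Z_n\times\{0,1\}$, the reward is $z$, and the initial state is $(0,0)$. An action $a\in\{0,1\}$ moves the location $i$ to $2i+a\bmod n$. The other actions leave $i$ unchanged, and we call the corresponding pairs $(i,a)$ *arms*. There are $M+1=n(A-2)\ge2$ arms, so $M\gtrsim SA$.

At each step, with probability $p$, the bit $z$ is redrawn from $\mathrm{Bernoulli}(1/2+w(i,a))$. Otherwise it is kept. Fix an arm $x_0$ and let
$$\Delta=\min\Big\{1/8,\ \sqrt{M/(8p\hat\varepsilon T)}\Big\}.$$
In the *null model*, $w(x_0)=\Delta$ and $w=0$ elsewhere. For each arm $x\ne x_0$, *model $x$* differs from the null model only in that $w(x)=2\Delta$. The prior gives mass $1-\hat\varepsilon/2$ to the null model and spreads the rest uniformly over the other models. The offline dataset is empty. Thus $\varepsilon\le1-(1-\hat\varepsilon/2)^2\le\hat\varepsilon$.

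Any location can be reached from any other in $\lceil\log_2n\rceil\le\log_2S$ moves, so every model is communicating. Writing $w_t=w(i_t,a_t)$, we have
$$\mathbb Ez_{t+1}=(1-p)\mathbb Ez_t+p\,\mathbb E(1/2+w_t).\tag{23}$$
It follows that the $\gamma$-discounted value of any policy is
$$\frac{z_0+\gamma p\,\mathbb E\sum_t\gamma^t(1/2+w_t)}{1-\gamma(1-p)}.$$
The best arm can be reached within $\log_2S$ moves and then played forever, and $0\le w\le1/4$. Hence $\rho=1/2+\max w$, and the span is at most $1/p+(\log_2S)/4\le\bar v$. Summing (23) with $z_0=0$ shows that the regret in each model is at least $\mathbb E\sum_{t<T}(\max w-w_t)$.

Let $n_x$ be the expected number of plays of arm $x$ in the null model. If $\sum_{x\ne x_0}n_x\ge\hat\varepsilon T/4$, then the null model contributes at least $\hat\varepsilon\Delta T/8$ to the Bayesian regret.

Suppose instead that $\sum_{x\ne x_0}n_x<\hat\varepsilon T/4$. For Bernoulli laws, $\mathrm{kl}(1/2,1/2+y)\le4y^2$ when $0\le y\le1/4$. By convexity and the chain rule, the KL divergence from the null trajectory law to that of model $x$ is at most $16p\Delta^2n_x$. By Pinsker's inequality, the expected number of plays of $x$ in model $x$ is at most $n_x+T\sqrt{8p\Delta^2n_x}$. The average of this quantity over $x\ne x_0$ is at most
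$$\frac T4+T\sqrt{\frac{2p\Delta^2\hat\varepsilon T}{M}}\le\frac{3T}4.$$
In model $x$, every step that does not play $x$ loses at least $\Delta$. So these models contribute at least $(\hat\varepsilon/2)\Delta T/4$.

In both cases, $\mathfrak{BR}_T\ge\hat\varepsilon\Delta T/8\gtrsim\min\{\hat\varepsilon T,\sqrt{\hat\varepsilon\bar vSAT}\}$. ∎

## F Proof of Theorem 4.2

There are $n=S-2$ decision states $1,\dots,n$ and two further states $\oplus,\ominus$. Every action at a decision state has reward $1/2$. We set $r(\oplus,1)=1$ and $r(\ominus,1)=1/2$, and all remaining rewards are zero. Both the expert and the agent start at $\ominus$. The prior draws independent uniform actions $a_1^\star,\dots,a_n^\star$.

Put
$$q=\frac1{2N_+},\qquad m=\lfloor(T-1)q\rfloor,\qquad\Delta=\sqrt{\frac A{32m}}.$$
The condition on $T$ gives $m\ge\max\{A,Tq/4\}$, and hence $\Delta\le1/4$.

At every step, independently of everything else, a *reset* occurs with probability $1/\tau$. Of this probability, $q$ goes to each decision state and the remaining $1/\tau-nq>0$ goes to $\ominus$. In the absence of a reset, the states $\oplus$ and $\ominus$ stay where they are. In the absence of a reset, action $a$ at decision state $i$ leads to $\oplus$ with probability $1/2+\Delta\mathbf 1\{a=a_i^\star\}$, and to $\ominus$ otherwise.

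Each model is communicating. Coupling at resets verifies Assumption 3.4, since $(1-1/\tau)^\tau\le1/2$. The resets also make the Bellman operator a contraction in span, so the Bellman equation has a unique solution up to constants. This solution is
$$v(\ominus)=0,\qquad v(\oplus)=\tau/2,\qquad v(i)=(\tau-1)(1/2+\Delta)/2.$$
The optimal policy is unique. It plays action $1$ at $\oplus$ and $\ominus$, and $a_i^\star$ at $i$. Every other action at $i$ has gap $(\tau-1)\Delta/2\ge\tau\Delta/4$. Since $v(s_0)=0$, the identity in (4), which holds for any algorithm, gives $\mathfrak{BR}_T\ge G$.

Fix $i$. The visits to $i$ are determined by the resets alone. The demonstration misses $i$ with probability at least $1-Nq\ge1/2$. Independently, the number of online visits is $\mathrm{Binomial}(T-1,q)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, with probability at least $1/4$, state $i$ is unseen offline and visited at least $m$ times online.

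Condition on reset times and destinations with this property, and on $(a_j^\star)_{j\ne i}$. Then $a_i^\star$ is uniform, and the law of $\mathcal D_0$ does not depend on it. Consider a reference experiment with the same offline data, in which no action at $i$ receives the increment $\Delta$. Let $n_a$ be the expected number of plays of $a$ during the first $m$ visits to $i$ in this experiment, so that $\sum_an_a=m$.

Through the $m$-th visit, the KL divergence from the reference experiment to the one with $a_i^\star=a$ is at most $4\Delta^2n_a$. By Pinsker's and Jensen's inequalities, the expected number of optimal plays in these $m$ visits is at most
$$\frac1A\sum_a\Big(n_a+m\sqrt{2\Delta^2n_a}\Big)\le\frac mA+m\sqrt{\frac{2\Delta^2m}A}\le\frac{3m}4.$$
Summing the gaps over all decision states gives
$$\mathfrak{BR}_T\ge n\cdot\frac14\cdot\frac m4\cdot\frac{\tau\Delta}4\gtrsim\tau S\sqrt{Am}\gtrsim\tau S\sqrt{AT/N_+}.\qquad∎$$
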